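# A SHORT PROOF OF ASYMPTOTIC NORMALITY OF MULTIVARIATE LOCAL POLYNOMIAL FITS IN MARTINGALE REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu (1999) stated a joint central limit theorem, with explicit bias and covariance, for local linear and local quadratic fits in regression with martingale difference errors and stationary, short-range dependent predictors. We give a short proof, valid for symmetric kernels with the necessary moments, locally smooth regression functions, and all bandwidths with $h\to0$ and $nh^p\to\infty$. One form of the normal equations is used twice, once for the limit law and once for the bias. No inverse matrix is expanded. The printed statement needs three repairs: several kernel constants must be corrected, the design density must be differentiable at the points considered, and kernels of unbounded support require a tail condition.

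*Key words and phrases*: Equivalent kernel, local quadratic fit, martingale central limit theorem, partial derivative estimation, asymptotic bias.

## 1. Introduction

A local polynomial fit estimates a regression function together with its derivatives; see Fan and Gijbels (1996). For independent multivariate data, its bias and variance were studied by Ruppert and Wand (1994), Lu (1996) and Gu *et al.* (2015). Masry (1996) and Masry and Fan (1997) proved asymptotic normality for mixing processes by blocking. Lu (1999) showed that blocking can be avoided when the errors are martingale differences. His Theorem 2, on the local quadratic fit, is the subject of this paper.

That proof is short on the probabilistic side, but the bias and covariance come from matrix calculations carried out in Lu (1996). The difficulty is that the leading bias terms of the intercept and the Hessian vanish by symmetry. To reach the next terms, one approximates the inverse of the random moment matrix with a rate, expands it in the bandwidth, and multiplies the blocks by a second expansion.

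We remove these calculations. The normal equations allow any polynomial to be subtracted from the responses, and we make two choices.

1. Subtracting the population least squares fit leaves an approximation error with mean exactly zero and negligible variance. This gives the limit law.
2. Subtracting the Taylor polynomial, together with the projection of the next Taylor term, cancels the leading order exactly. One passage to the limit then gives both orders of the bias.

In both steps, all we need to know about the moment matrix is that it tends to a multiple of the identity. The only results quoted, beyond elementary analysis and probability, are those of the standard martingale central limit theorem.

The ingredients have earlier sources. The martingale approach is that of Lu (1999), and the variance bound is of the kind used by Castellana and Leadbetter (1986). Equivalent kernels and polynomial reproduction are standard (Ruppert and Wand (1994); Tsybakov (2009), Proposition 1.12). Centring at the best local approximant appears in Hjort and Jones (1996), and Calonico *et al.* (2022) work with population moment matrices at a fixed bandwidth. Up to normalization, the polynomials (2.5) below are those found by Strähl *et al.* (2020) for density estimation. Our contribution is the arrangement of the argument, particularly Lemma 2.

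Lu's theorem is not correct exactly as printed. We prove it with the three repairs listed in the abstract, which are explained in Remark 1 and the Appendix. For square-integrable kernels of bounded support, the only change to his hypotheses is that $f$ must have the derivatives that appear in his bias formula.

The observations $(X_{i-1},Y_i)\in\mathbb R^p\times\mathbb R$, $1\le i\le n$, follow the model

$$Y_i=m(X_{i-1})+\nu^{1/2}(X_{i-1})\varepsilon_i, \tag{1.1}$$

under the following assumptions.

**(A)** The sequences $X_i$ and $\varepsilon_i$ are adapted to a filtration $\{\mathcal F_i\}$, with $E(\varepsilon_i\mid\mathcal F_{i-1})=0$ and $E(\varepsilon_i^2\mid\mathcal F_{i-1})=1$.

**(B)** For some $\delta>0$, $M=\sup_iE(|\varepsilon_i|^{2+\delta}\mid\mathcal F_{i-1})$ is almost surely finite.

**(C)** The sequence $\{X_i\}$ is strictly stationary with marginal density $f$. For some $j_0\ge1$, the pairs $(X_0,X_j)$, $j\ge j_0$, have densities $f_{0,j}$ such that

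$$\sup_{y,y'}\sum_{j\ge j_0}|f_{0,j}(y,y')-f(y)f(y')|<\infty. \tag{1.2}$$

Lu takes $j_0=1$. Allowing a larger $j_0$ costs nothing, and it matters for autoregressions of order $p\ge2$, where consecutive state vectors share coordinates and have no joint density.

## 2. Local polynomial fitting

Let $d\in\{1,2\}$ be the degree of the fit, and let $z(u)$ list the monomials of degree at most $d$. Thus $z(u)=(1,u^T)^T$ or $z(u)=(1,u^T,\operatorname{vech}^T\{uu^T\})^T$, where vech stacks the entries on and below the diagonal. The estimator $\hat\beta=\hat\beta(x)$ minimizes over $t$ the sum

$$\sum_{i=1}^n\{Y_i-z(X_{i-1}-x)^Tt\}^2K\Big(\frac{X_{i-1}-x}{h}\Big). \tag{2.1}$$

Its target $\beta=\beta(x)$ is the vector of Taylor coefficients of $m$ at $x$. Let $D$ be the diagonal matrix, with entries among $1,h,h^2$, for which $z(hu)=Dz(u)$. Subscripts on $m$ denote partial derivatives at $x$, and $D_m^k(u)=(u^T\nabla)^km(x)$ is the $k$-th differential.

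The kernel $K$ is a probability density that is invariant under permutations and sign changes of the coordinates. This includes spherically symmetric kernels and products of a symmetric univariate density. Write

$$\mu_a=\int u_1^aK,\qquad \mu_{ab}=\int u_1^au_2^bK,\qquad \mu_{222}=\int u_1^2u_2^2u_3^2K,$$

and define $J_a$ and $J_{22}$ in the same way with $K^2$ in place of $K$. A moment that needs more than $p$ coordinates is set to zero. We assume throughout that $\mu_{2d+2}$, $J_0$ and $J_{2d}$ are finite, as they must be for the formulae below to make sense. Equivalently,

$$\bar K(u)=(1+|u|)^{2d+2}K(u)+(1+|u|)^{2d}K(u)^2 \tag{2.2}$$

is integrable. Put $w(y)=\{1+f(y)\}\{1+|y|^{2d}+m(y)^2+\nu(y)\}$. The tail condition at $x$ is:

**(D)** For every $r>0$, $\ \int_{|u|>r/h}\bar K(u)w(x+hu)\,du\to0$ as $h\to0$.

*This holds automatically if $K$ has bounded support.* The Appendix gives other sufficient conditions.

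Both theorems concern the normalized error

$$(nh^p)^{1/2}D\{\hat\beta(x)-\beta(x)-B(x,h)\}, \tag{2.3}$$

in which $B(x,h)$, including its remainder terms, is nonrandom.

### 2.1 *Local linear fitting*

Define $b,b_1\in\mathbb R^p$ by

$$\begin{aligned}
[b]_i&=\mu_4m_{iii}+3\mu_{22}\sum_{j\ne i}m_{ijj},\\
[b_1]_i&=\Big\{(\mu_4-\mu_2^2)m_{ii}+(\mu_{22}-\mu_2^2)\sum_{j\ne i}m_{jj}\Big\}\partial_if+2\mu_{22}\sum_{j\ne i}m_{ij}\,\partial_jf .
\end{aligned}\tag{2.4}$$

In these and the following formulae, $f$, $\nu$ and all derivatives are evaluated at $x$.

**THEOREM 1.** *Let $d=1$ and assume* (A)–(C). *Take finitely many distinct points $x$. At each of them, suppose that $f$ is positive and differentiable, $\nu$ is continuous,* (D) *holds, and $m$ is $C^3$ in a neighbourhood. If $h\to0$ and $nh^p\to\infty$, the vectors* (2.3) *converge jointly in distribution to independent $N(0,\Sigma(x))$ vectors, where*

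$$B(x,h)=\begin{pmatrix}\dfrac{h^2}{2}\mu_2\Delta m+o(h^3)\\[2mm] \dfrac{h^2b}{3!\,\mu_2}+\dfrac{h^2b_1}{2\mu_2f}+o(h^2)\end{pmatrix},\qquad
\Sigma(x)=\frac{\nu}{f}\begin{pmatrix}J_0&0\\0&J_2\mu_2^{-2}I_p\end{pmatrix}.$$

### 2.2 *Local quadratic fitting*

Put $s(u)=|u|^2-p\mu_2$, $\sigma=\mu_4-\mu_{22}$ and $\tau=\mu_4+(p-1)\mu_{22}-p\mu_2^2$. Both constants are positive, because $p\tau=\int s^2K$ and, for $p\ge2$, $2\sigma=\int(u_1^2-u_2^2)^2K$. Let $e(u)$ be the vector of polynomials, ordered like $z(u)$, with components

$$e_0=1-\frac{\mu_2s}{\tau},\quad e_i=\frac{u_i}{\mu_2},\quad e_{ij}=\frac{u_iu_j}{\mu_{22}}\ \ (i>j),\quad e_{ii}=\frac1\sigma\Big\{u_i^2-\mu_2-\frac{\mu_{22}-\mu_2^2}{\tau}s\Big\}. \tag{2.5}$$

**THEOREM 2.** *Let $d=2$ and assume* (A)–(C). *Take finitely many distinct points $x$. At each of them, suppose that $f$ is positive and differentiable, $\nu$ is continuous,* (D) *holds, and $m$ is $C^4$ in a neighbourhood. If $h\to0$ and $nh^p\to\infty$, the vectors* (2.3) *converge jointly in distribution to independent $N(0,\Sigma(x))$ vectors. The bias is*

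$$B(x,h)=\begin{pmatrix}\dfrac{h^4\theta}{4!}+\dfrac{h^4\theta_1}{3!\,f}+o(h^4)\\[2mm] \dfrac{h^2b}{3!\,\mu_2}+o(h^3)\\[2mm] \dfrac{h^2\gamma}{4!}+\dfrac{h^2\gamma_1}{3!\,f}+o(h^2)\end{pmatrix},$$

*where $b$ is given by* (2.4) *and*

$$\begin{aligned}
\theta&=a_4\sum_im_{iiii}+6a_{22}\sum_{i<j}m_{iijj},&
\theta_1&=a_4\sum_im_{iii}\,\partial_if+3a_{22}\sum_{i\ne j}m_{ijj}\,\partial_if,\\
[\gamma]_{ij}&=\int e_{ij}D_m^4K,&
[\gamma_1]_{ij}&=\int e_{ij}\Big(D_m^3-\frac{b^Tu}{\mu_2}\Big)(u^T\nabla f)K\qquad(i\ge j),
\end{aligned}$$

$$a_4=\mu_4-\frac{\mu_2}{\tau}\{\mu_6+(p-1)\mu_{42}-p\mu_2\mu_4\},\qquad
a_{22}=\mu_{22}-\frac{\mu_2}{\tau}\{2\mu_{42}+(p-2)\mu_{222}-p\mu_2\mu_{22}\}.$$

*With $\iota=\operatorname{vech}\{I_p\}$, the covariance is*

$$\Sigma(x)=\frac\nu f\begin{pmatrix}\rho&0&\phi\,\iota^T\\0&J_2\mu_2^{-2}I_p&0\\ \phi\,\iota&0&\Lambda+\psi\,\iota\iota^T\end{pmatrix}. \tag{2.6}$$

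*Here $\Lambda$ is diagonal, with $\lambda_1=(J_4-J_{22})/\sigma^2$ in the positions of the squares and $\lambda_2=J_{22}/\mu_{22}^2$ in the other positions, and*

$$\rho=J_0-\frac{2p\mu_2t_1}{\tau}+\frac{p\mu_2^2t_2}{\tau^2},\qquad \phi=\frac{t_1}{\tau}-\frac{\mu_2t_2}{\tau^2},\qquad \psi=\frac1p\Big(\frac{t_2}{\tau^2}-\lambda_1\Big),$$

*with $t_1=J_2-\mu_2J_0$ and $t_2=J_4+(p-1)J_{22}-2p\mu_2J_2+p\mu_2^2J_0$.*

*Remark* 1. The three repairs to Lu (1999) are as follows.

(a) His constants treat mixed moments as products of marginal ones. This is not valid for a general spherically symmetric kernel. Substituting $\mu_2^2$, $\mu_2\mu_4$, $\mu_2^3$, $J_2^2$ for $\mu_{22}$, $\mu_{42}$, $\mu_{222}$, $J_{22}$ above returns his $b,\theta,\theta_1,\rho,\phi,\lambda_1,\lambda_2$. It also returns his $b_1$, apart from a misprinted index on the derivative of $f$. His coefficient of $\iota\iota^T$ needs a further correction, given in the Appendix. He does not display $\gamma$ and $\gamma_1$ but refers to Lu (1996), and we have not compared our expressions with that paper.

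(b) His Theorem 2 asks only that $f$ be continuous, although its bias formula contains $\nabla f$ and his Lemma 2 assumes $f\in C^1$. Section 3 gives the result under continuity alone.

(c) He imposes no tail condition. The Appendix shows that the conclusion can then fail for the Gaussian kernel.

### 2.3 *Proof of Theorems* 1 *and* 2

Fix one of the points $x$. Write $N=nh^p$ and $U_i=(X_{i-1}-x)/h$. From now on $y$ stands for $x+hu$, integrals are with respect to $u$, and $C$ denotes constants free of $n$ and $u$. For a function $g$ put

$$A_ng=N^{-1}\sum_{i=1}^ng(U_i),\qquad\text{so that}\qquad EA_ng=\int g(u)f(y).$$

The matrix $\Gamma=\int zz^TK$ is positive definite, since a nonzero polynomial vanishes only on a null set. The equivalent kernel $K^*=\Gamma^{-1}zK$ satisfies

$$\int K^*z^T=I,\qquad |K^*(u)|\le C(1+|u|)^dK(u). \tag{2.7}$$

The normal equations of (2.1) are equivalent to $\sum_iK^*(U_i)\{Y_i-z(U_i)^TD\hat\beta\}=0$. For any coefficient vector $t$, put $r_t(u)=m(y)-z(u)^TDt$. The normal equations then read

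$$S_nD(\hat\beta-t)=A_n(K^*r_t)+N^{-1/2}Z_n, \tag{2.8}$$

where

$$S_n=A_n(K^*z^T),\qquad Z_n=N^{-1/2}\sum_{i=1}^nK^*(U_i)\nu^{1/2}(X_{i-1})\varepsilon_i .$$

Define the *population fit* $\beta_h$ by the linear equation $\int K^*r_{\beta_h}f(y)=0$. For any $t$, it satisfies the same identity in expectation:

$$(ES_n)D(\beta_h-t)=\int K^*r_t\,f(y). \tag{2.9}$$

Call a sequence $F_n$ *dominated* if $|F_n(u)|\le C\bar K(u)w(y)$ for all $u$ and all large $n$. If a dominated sequence converges pointwise, its integrals converge to the integral of the limit. Indeed, $w$ is bounded on a ball of some radius $r$ about $x$, so Lebesgue's theorem applies on $|u|\le r/h$, and (D) disposes of the rest.

We use three lemmas, which are proved after the theorems.

**LEMMA 1.** (i) *For real $g$,*

$$N\operatorname{Var}(A_ng)\le C\Big\{\int g^2f(y)+h^p\Big(\int|g|\Big)^2\Big\}.$$

(ii) *If $g_n\to g$ pointwise and $g_n(u)\{1+f(y)\}$ is dominated, then $A_ng_n\to f(x)\int g$ in probability, and $EA_ng_n$ has the same limit.*

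By (2.7) and part (ii), both $S_n$ and $ES_n$ tend to $f(x)I$. Hence $\beta_h$ is uniquely defined for large $n$, and so is $\hat\beta$ with probability tending to one.

**LEMMA 2.** *Let $c=D_m^{d+1}/(d+1)!$ and $q=D_m^{d+2}/(d+2)!$. Put $c^*=\int K^*c$ and $c^\perp=c-z^Tc^*$. Then*

$$D(\beta_h-\beta)=h^{d+1}c^*+h^{d+2}\int K^*\Big\{q+c^\perp\frac{u^T\nabla f(x)}{f(x)}\Big\}+o(h^{d+2}). \tag{2.10}$$

**LEMMA 3.** *The vectors $Z_n$ at the given points converge jointly in distribution to independent centred normal vectors, with covariances $\nu(x)f(x)\int K^*K^{*T}$.*

**PROOF OF THEOREMS 1 AND 2.** *The limit law.* Take $t=\beta_h$ in (2.8), and write $R=r_{\beta_h}$. Lemma 2 gives $\beta_h\to\beta$. Therefore $R(u)=m(y)-z(y-x)^T\beta_h$ tends to zero pointwise and is bounded in absolute value by $|m(y)|+C(1+|y|^d)$. It follows that $|K^*R|^2f(y)$ and $|K^*R|$ are dominated, and their integrals tend to zero.

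Now $N^{1/2}A_n(K^*R)$ has mean zero by the definition of $\beta_h$, and its variance tends to zero by Lemma 1(i). So (2.8) gives

$$N^{1/2}D(\hat\beta-\beta_h)=S_n^{-1}\{Z_n+o_p(1)\}.$$

Lemma 3 and Slutsky's theorem yield the joint limit, with

$$B=\beta_h-\beta,\qquad \Sigma=\frac\nu f\int K^*K^{*T}. \tag{2.11}$$

It remains to evaluate (2.10) and (2.11). By symmetry, a monomial that is odd in some coordinate integrates to zero against both $K$ and $K^2$.

*The constants for $d=1$.* Here $K^*=(1,u^T/\mu_2)^TK$, which gives $\Sigma$. Since $c$ is even, $c^*=(\mu_2\Delta m/2,0)^T$ and $c^\perp=(D_m^2-\mu_2\Delta m)/2$. The expression in braces in (2.10) is odd, so it contributes only to the gradient. Termwise integration gives

$$\int uD_m^3K=b,\qquad \int u(D_m^2-\mu_2\Delta m)(u^T\nabla f)K=b_1 .$$

This proves Theorem 1.

*The constants for $d=2$.* We first check that $K^*=eK$, that is, $\int ez^TK=I$. For the rows $e_i$ and $e_{ij}$ with $i>j$, this follows from parity. For the other rows put $v_j=u_j^2-\mu_2$, so that

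$$\int v_jK=0,\qquad \int v_iv_jK=\sigma\delta_{ij}+\mu_{22}-\mu_2^2,\qquad \int sv_jK=\tau .$$

Then $\int e_{ii}K=0$, $\int e_{ii}v_jK=\delta_{ij}$, $\int e_0K=1$ and $\int e_0v_jK=-\mu_2$, as required.

Since $c$ is odd, $c^*$ has only the gradient block $b/(3!\mu_2)$, and $c^\perp=(D_m^3-b^Tu/\mu_2)/3!$. The expression in braces in (2.10) is even, so it contributes nothing to the gradient. Its contribution to the last block is $\gamma/4!+\gamma_1/(3!f)$ by definition. Finally, $e_0K$ annihilates every homogeneous quadratic, and every quartic monomial except $u_i^4$ and $u_i^2u_j^2$. These two have integrals $a_4$ and $a_{22}$, which gives $\theta$ and $\theta_1$.

Parity and permutation symmetry give $\int ee^TK^2$ the form shown in (2.6), including the entries $J_2/\mu_2^2$ and $\lambda_2$. For the other entries, use

$$\int sK^2=pt_1,\qquad \int s^2K^2=pt_2,\qquad \sum_ie_{ii}=\frac s\tau,\qquad e_{11}-e_{22}=\frac{u_1^2-u_2^2}{\sigma}.$$

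Integrating $e_0^2$, $e_0s/\tau$, $(e_{11}-e_{22})^2$ and $(s/\tau)^2$ against $K^2$ gives, in turn, $\rho$, $p\phi$, $2\lambda_1$ and $p\lambda_1+p^2\psi$. When $p=1$ the third integral is not needed, since only $\lambda_1+\psi$ occurs. This proves Theorem 2. □

**PROOF OF LEMMA 1.** (i) A covariance of the sequence $g(U_i)$ at a lag below $j_0$ is at most $Eg(U_1)^2=h^p\int g^2f(y)$ in absolute value. By (1.2), the absolute covariances at the other lags sum to at most $C(h^p\int|g|)^2$. Add these bounds, and multiply by $2n/N=2h^{-p}$.

(ii) The means converge by domination. Split $g_n=g_n'+g_n''$, where $g_n'=g_n1(|g_n|\le N^{1/2})$. Since $g_n''\to0$ pointwise, $E|A_ng_n''|\le\int|g_n''|f(y)\to0$. By (i),

$$\operatorname{Var}(A_ng_n')\le C\Big\{N^{-1/2}\int|g_n|f(y)+n^{-1}\Big(\int|g_n|\Big)^2\Big\}\to0 .$$

Chebyshev's inequality completes the proof. □

**PROOF OF LEMMA 2.** In (2.9), choose $t$ so that $Dt=D\beta+h^{d+1}c^*$. Then

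$$r_t=h^{d+1}c^\perp+h^{d+2}q_h,$$

where $h^{d+2}q_h(u)$ is the remainder of $m(y)$ after its Taylor terms of degree at most $d+1$. Thus $q_h\to q$ pointwise. By (2.7), $\int K^*c^\perp=0$, so we may subtract $f(x)$ from $f(y)$ in the term containing $c^\perp$:

$$h^{-(d+2)}(ES_n)D(\beta_h-t)=\int K^*\Big\{q_hf(y)+c^\perp\,\frac{f(y)-f(x)}{h}\Big\}.$$

The integrand is dominated, because

$$|q_h(u)|\le C|u|^{d+2}\{1+|m(y)|\},\qquad |f(y)-f(x)|\le Ch|u|\{1+f(y)\}.$$

These bounds hold for $y$ near $x$ by smoothness, and elsewhere because $h|u|=|y-x|$ is bounded away from zero. The integral therefore tends to $\int K^*\{qf(x)+c^\perp u^T\nabla f(x)\}$. Since $ES_n\to f(x)I$, (2.10) follows. □

**PROOF OF LEMMA 3.** We use the martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1) in the following form. Let $\xi_{n1},\dots,\xi_{nn}$ be square-integrable martingale differences for $\{\mathcal F_i\}$. Suppose that, in probability, $\sum_iE(\xi_{ni}^2\mid\mathcal F_{i-1})$ tends to a constant $v\ge0$, and $\sum_iE\{\xi_{ni}^21(|\xi_{ni}|>\eta)\mid\mathcal F_{i-1}\}$ tends to zero for each $\eta>0$. Then $\sum_i\xi_{ni}\to N(0,v)$ in distribution.

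Write $Z_n=\sum_iV_i\varepsilon_i$ with $V_i=N^{-1/2}K^*(U_i)\nu^{1/2}(X_{i-1})$, and let $g_n=|K^*|^2\nu(y)$. Apply Lemma 1(ii) to $K^*K^{*T}\nu(y)$, to $g_n1(h|u|\ge r)$ with $r>0$ fixed, and to $g_n1(g_n>N^{1/2})$. The last two tend to zero pointwise. Hence, in probability,

$$\sum_iV_iV_i^T\to\nu(x)f(x)\int K^*K^{*T},\qquad \sum_i|V_i|^21(|X_{i-1}-x|\ge r)\to0,$$

$$\max_i|V_i|^2\le N^{-1/2}+A_n\{g_n1(g_n>N^{1/2})\}\to0 .$$

For two of the given points $x\ne x'$, every $X_{i-1}$ is at distance at least $r=|x-x'|/2$ from one of them. The second limit and the Cauchy–Schwarz inequality therefore give $\sum_iV_i(x)V_i(x')^T\to0$ in probability.

Any fixed linear combination of the coordinates of the vectors $Z_n$ has the form $\sum_i\alpha_i\varepsilon_i$, where $\alpha_i$ is square integrable and $\mathcal F_{i-1}$-measurable. By the limits above, $\sum_i\alpha_i^2$ tends in probability to the variance asserted in the lemma, and $\max_i|\alpha_i|$ tends to zero. By (B), the Lindeberg sum is at most $M\eta^{-\delta}\max_i|\alpha_i|^\delta\sum_i\alpha_i^2$, which tends to zero in probability. The martingale theorem and the Cramér–Wold device finish the proof. □

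## 3. Partial derivative estimation

The gradient estimator needs less smoothness, as Lu (1999) notes in his Remark 2. The same identity (2.9) proves this.

**COROLLARY 1.** *In Theorem* 1 *or* 2, *assume only that $m$ is $C^{d+1}$ near each point and that $f$ is positive and continuous there, keeping the other hypotheses. The joint limit law still holds, with the same $\Sigma$ and with $DB(x,h)=h^{d+1}c^*+o(h^{d+1})$. In particular, if $d=2$ and $nh^{p+6}=O(1)$, the gradient block of $\hat\beta$ satisfies*

$$(nh^{p+2})^{1/2}\Big\{\widehat{\nabla m}-\nabla m-\frac{h^2b}{6\mu_2}\Big\}\xrightarrow{d}N\Big(0,\frac{\nu J_2}{\mu_2^2f}I_p\Big).$$

**PROOF.** The extra smoothness was used only in Lemma 2. Take $t=\beta$ in (2.9) instead. The function $h^{-(d+1)}r_\beta$ tends to $c$ pointwise and is bounded in absolute value by $C|u|^{d+1}\{1+|m(y)|\}$. Hence $D(\beta_h-\beta)=h^{d+1}c^*+o(h^{d+1})$. This gives $\beta_h\to\beta$, which is all that the proof of the limit law took from Lemma 2. □

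For a spherically symmetric kernel and $p\ge2$, replacing $u_1$ by $(u_1+u_2)/\sqrt2$ in $\mu_4$ shows that $\mu_{22}=\mu_4/3$. Thus $b=\mu_4\nabla\Delta m$, and this is the vector to estimate when forming bias-corrected confidence intervals.

## Appendix: Kernel tails and kernel constants

*Sufficient conditions for* (D). Besides bounded support, either of the following is enough.

1. The kernel is bounded and $\mu_{4d+4}<\infty$, which is the moment assumed by Lu (1999); $f$ is bounded; and $m(y)^2+\nu(y)\le C(1+|y|)^{2d+2}$. For $h\le1$, the integrand in (D) is then at most $C(1+|u|)^{4d+4}K(u)$.

2. The kernel is Gaussian and $\int w(y)e^{-a|y|^2}dy<\infty$ for some $a>0$. For $|y-x|>r$ and small $h$, we then have $h^{-p}\bar K((y-x)/h)\le Ch^{-p}e^{-r^2/(8h^2)}e^{-a|y|^2}$.

*Some tail condition is necessary.* Let $p=1$, $x=0$, $\nu=1$ and $h=n^{-1/5}$. Take $K$ Gaussian, all $X_i$ and $\varepsilon_i$ independent standard normal, and $m(y)=\exp(\exp(y^2))$. Every printed hypothesis of Lu's Theorem 2 holds.

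Its conclusion would give $D\hat\beta=O_p(1)$. The first normal equation would then give $N^{-1}\sum_iK(U_i)m(X_{i-1})=O_p(1)$, because $A_n(Kz)$ and $N^{-1}\sum_iK(U_i)\varepsilon_i$ are bounded in $L^1$. But all terms of this sum are positive, and with probability tending to one some $X_{i-1}^2$ lies in $[\log n,2\log n]$. That term alone contributes at least $(2\pi)^{-1/2}N^{-1}\exp(n-n^{2/5}\log n)$, which tends to infinity.

*The printed constants must be changed.* For the uniform kernel on the unit disc, $\mu_2=1/4$ and $\mu_{22}=1/24\ne\mu_2^2$. If $m(y)=y_1y_2^2$, the leading bias of the quadratic fit for $m_1$ is $h^2/6$. The printed formula gives $h^2/4$.

Even when $\mu_{22}=\mu_2^2$, Theorem 2 gives

$$\psi=\frac{J_{22}-2\mu_2J_2+\mu_2^2J_0}{(\mu_4-\mu_2^2)^2},$$

whereas the printed numerator is $-\mu_2J_2+\mu_2^2J_0$. For example, take the Gaussian kernel with $p=1$, so that $J_0=1/(2\sqrt\pi)$. The last diagonal entry of $(f/\nu)\Sigma$ is $\int\{(u^2-1)/2\}^2K^2=3J_0/16$. The printed formula gives $(5J_0-J_0^2)/16$.
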